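# The Price of Not Knowing the Model Size: Tight Bounds for Model Selection Under a Compute Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much computation it takes to choose among nested models. Agarwal et al. (2011, 2012) showed that a budget of order $T\log T$ suffices to compete with an oracle that knows the best model and spends a budget $T$ on it alone. To our knowledge, it was not known whether the logarithm is necessary, or whether standard models can avoid it. We settle both questions. For classification we prove a matching lower bound $\Omega(T\log T)$, even for halfspaces with Gaussian features. For least squares and logistic regression with sub-Gaussian features of unknown covariance, we find the optimal budget up to constants, for every cost profile. At a fixed confidence level it is $\Theta(T)$ whenever the cost of an example is polynomial in the model size, and $\Theta(T\log\log T)$ for the worst cost profile. The upper bound is attained by a new method, Sequential Gain Testing (SGT), which trains only one model to full accuracy.

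## 1 Introduction

When data are plentiful, learning is limited by computation (Bottou & Bousquet, 2007). A larger model approximates the target better, but it sees fewer examples before the budget runs out. In practice the best size is found by training many candidates and extrapolating a scaling law (Hoffmann et al., 2022). We ask what this search must cost when no scaling law is assumed.

Agarwal et al. (2011) formalized the problem. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be nested classes, and let $R_i$ be the smallest risk in $\mathcal F_i$. Let $\gamma_i(T)$ be a known bound on the estimation error when a budget $T$ is spent on $\mathcal F_i$. The goal is to find, without knowing the $R_i$, a predictor with

$$R(\hat f)\le\inf_i\{R_i+\gamma_i(T)\}.\tag{1}$$

Their solution is outlined in Algorithm 1. Its grid has $O(\log T)$ classes, so it attains (1), up to constants and confidence terms in the penalty, with budget $O(T\log T)$.

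> **Algorithm 1: Budget splitting**
> 1. Choose a grid of classes along which $\gamma_i(T)$ grows geometrically.
> 2. Train every class in the grid with the same budget.
> 3. **Output** the predictor with the smallest penalized empirical risk.

### 1.1 Existing literature

Agarwal et al. (2012) extend Algorithm 1 to fast rates, again with logarithmic losses. Hyperband (Li et al., 2018) also pays logarithmic factors for hedging across allocations. We know of no lower bound for (1), and of no earlier method that removes the logarithm for the models studied here. Compute-optimal sizes have been derived under power-law assumptions (Paquette et al., 2024), whereas (1) must hold for every sequence $R_i$.

Detecting a signal can take far fewer examples than estimating it (Ingster & Suslina, 2003; Dicker, 2014; Kong & Valiant, 2018). The work closest to our method is by Foster et al. (2019), who use this fact for model selection in contextual bandits. They estimate the gap between nested least-squares models through the same difference of inverse matrices that we use. For accuracy $\epsilon$ in dimension $d$, their bound asks for order $d/\epsilon$ unlabeled examples. Under a compute budget, those examples cost as much as training.

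We avoid this cost with the orthogonal score of Neyman (1959). Our selection rule is in the style of Lepski (1990), and our training routine uses growing batches (Friedlander & Schmidt, 2012). The lower bounds combine Ingster's mixtures, change-of-measure arguments from bandits (Kaufmann et al., 2016), and hidden-direction distributions (Diakonikolas et al., 2020).

### 1.2 Our contributions and organization of the paper

- In Section 2 we introduce an explicit quantity $S$ and show that the optimal budget for least squares and logistic regression is $\Theta(TS)$. At a fixed confidence level, $S=O(1)$ for polynomial costs and $S=O(\log\log T)$ for all costs.
- In Sections 3 and 4 we present and analyze SGT, which attains this budget for a broad class of smooth losses. The models may be misspecified, and the covariance may be arbitrarily ill-conditioned.
- In Section 5 we show that Algorithm 1 is optimal for general nested classes. One of our two examples gives an unconditional separation in running time.

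All proofs are in the appendices.

### 1.3 Assumptions

In Sections 2–4, an example is a pair $(x,y)$ with $x=(x_1,x_2,\dots)\in\mathbb R^{\mathbb N}$. Model $d$ is the space $\mathcal W_d\cong\mathbb R^d$ of vectors supported on the first $d$ coordinates, and $\mathcal W_0=\{0\}$. Put

$$R(w)=\mathbb E\,\ell(\langle w,x\rangle,y),\qquad R_d=\inf_{\mathcal W_d}R,\qquad \|w\|_\Sigma^2=\mathbb E\langle w,x\rangle^2 .$$

Let $\Sigma_d$ be the second-moment matrix of the first $d$ features. Primes denote derivatives of $\ell(u,y)$ in $u$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Fix a known constant $A\ge3$.

**Assumption 1.** The loss is nonnegative, $\ell''\le A$, and $\ell''$ is $A$-Lipschitz in $u$. For every $r>0$, $\inf_{|u|\le r,\,y}\ell''(u,y)>0$.

**Assumption 2.** Every $\Sigma_d$ is invertible, and $\|\langle w,x\rangle\|_{\psi_2}\le A\|w\|_\Sigma$ for all finitely supported $w$. Also $R(0)\le1$ and $\|\ell'(0,y)\|_{\psi_2}\le A$. Each $R_d$ is attained at some $w_d$ with $\|w_d\|_\Sigma\le A$.

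The squared loss $(u-y)^2$ and the logistic loss $\log(1+e^{-yu})$, $y=\pm1$, satisfy Assumption 1. For the squared loss, the last condition of Assumption 2 is automatic. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\ell$ and $A$.

## 2 New Analysis of Budgeted Model Selection

### 2.1 Cost model

Let $1=c_1\le c_2\le\cdots$ be known costs. An algorithm may open any number of i.i.d. examples and see their labels. It reveals the features of each example in order, adaptively, and may return to old examples. An example with $d\ge1$ revealed features costs $c_d$ in total.

The algorithm has *budget* $B$ if its total cost never exceeds $B$. It outputs a finitely supported vector $\hat w$. Arithmetic is free in this model, and Proposition 1 accounts for it separately. The choice $c_d=d$ corresponds to gradient methods, and $c_d=d^2$ to direct least squares.

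Fix a confidence parameter $t\ge4$ and let $T\ge t+1$. A budget $T$ buys $T/c_d$ examples for model $d$, so its estimation error at confidence $1-e^{-t}$ is of order at most (see Lemma 3)

$$\gamma_d=\frac{c_d\,(d+t)}{T}.$$

**Definition 1.** An algorithm is *competitive* if, for every distribution satisfying Assumption 2, with probability at least $1-e^{-t}$,

$$R(\hat w)\le\inf_{d\ge1}\{R_d+\gamma_d\}.\tag{2}$$

### 2.2 Key quantity: $S$

Let $D=\max\{d:\gamma_d\le1\}$. We call the nonempty sets among

$$I_k=\{d\le D:\ 2^k\le c_d<2^{k+1}\},\qquad k\ge0,$$

the *tiers*.

**Definition 2.** For an interval $I$ of indices, let

$$\sigma(I)=\frac{\sqrt{t(|I|+t)}}{\max I+t}\le1,\qquad\text{and put}\qquad S=1+\sum_{\text{tiers }I}\sigma(I).$$

Detecting that the features in $I$ lower the risk by $\epsilon$ takes about $\sqrt{t(|I|+t)}/\epsilon$ examples. Training a model that contains them to accuracy $\epsilon$ takes about $(\max I+t)/\epsilon$. So $\sigma(I)$ is the cost of testing relative to the cost of training.

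**Lemma 1.** In (a)–(c), $t$ is fixed and $T\to\infty$. The constants may depend on $t$, and in (a) on the costs.

- (a) If $\log c_d=O(d^a)$ for some $a<1$, then $S=O(1)$.
- (b) For all costs, $S=O(\log\log T)$.
- (c) If $c_d=2^{d-1}$, then $S=\Theta(\log\log T)$.
- (d) If $c_d=d$, then $S\asymp\log t$ for all $t\ge4$ and $T\ge2t^2$.

### 2.3 Complexity results

**Theorem 1.** Let the loss satisfy Assumption 1. For all costs, all $t\ge4$ and all $T\ge t+1$, SGT is competitive with budget $CTS$.

**Theorem 2.** Let the loss be squared or logistic. For all costs, all $t\ge4$ and all $T\ge Ct$, every competitive algorithm has budget at least $TS/C$.

**Corollary 1.** Consider least squares or logistic regression with fixed $t$. The optimal budget is $\Theta(T)$ for polynomial costs and $\Theta(T\log\log T)$ in the worst case over costs.

For example, let $c_d=d$, and suppose that $R_d-\inf_jR_j\le d^{-\alpha}$ for an unknown $\alpha$. With budget $B$ and fixed confidence, SGT has excess risk $O(B^{-\alpha/(\alpha+2)})$. Splitting the budget over a logarithmic grid gives $O((B/\log B)^{-\alpha/(\alpha+2)})$, even if the best candidate is then identified for free.

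## 3 Sequential Gain Testing (SGT)

### 3.1 Problem formulation

Partition $\{1,\dots,D\}$ into maximal intervals on which both $\lfloor\log_2c_d\rfloor$ and $\lfloor\log_2(d+t)\rfloor$ are constant. We call these intervals *blocks* and write them as $(d_{b-1},d_b]$, where $0=d_0<\dots<d_L=D$. For block $b$, let $\sigma_b$ be its value of $\sigma$, and put

$$\epsilon_b=T^{-1}\,2^{\lfloor\log_2c_{d_b}\rfloor+\lfloor\log_2(d_b+t)\rfloor},\qquad \Delta_b=R_{d_{b-1}}-R_{d_b}.$$

**Lemma 2.** For every $d$ in block $b$, $\epsilon_b\le\gamma_d<4\epsilon_b$. Moreover, $2\epsilon_b\le\epsilon_{b+1}\le1$ for $b<L$, and $\sum_b\sigma_b\le10S$.

The task is to find the last block whose *gain* $\Delta_b$ is at least of order $\epsilon_b$, and then to train that model.

**Lemma 3.** For $0<\eta\le1$ and $s\ge1$, there is a routine $\mathrm{Train}(d,\eta,s)$ that reads the first $d$ features of $O((d+s)/\eta^2)$ examples. With probability at least $1-e^{-s}$, it returns $w\in\mathcal W_d$ with $\|w-w_d\|_\Sigma\le\eta$, and hence $R(w)\le R_d+A\eta^2/2$.

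### 3.2 SGT

When a block $b$ is fixed, we abbreviate

$$d'=d_{b-1},\quad d=d_b,\quad m=d-d',\quad p=d+t,\quad \nu=\sqrt{t(m+t)},\quad \epsilon=\epsilon_b,\quad\Delta=\Delta_b .$$

Gradients and Hessians are then taken in $\mathbb R^d$. The constants $\eta_0,\kappa_1,\kappa_2,C_0$ below are fixed in Section 4.

**Definition 3.** Let $\eta=\eta_0\epsilon^{1/4}$, and let $\tilde w=\mathrm{Train}(d',\eta,2p)$, with $\tilde w=0$ if $d'=0$. Let $H$ be the empirical Hessian at $\tilde w$ on $\lceil Cp/\eta^2\rceil$ fresh examples, and let $H'$ be its leading $d'\times d'$ submatrix. The *pilot* of the block is $(\tilde w,M)$, where

$$M=H^{-1}-\begin{pmatrix}(H')^{-1}&0\\0&0\end{pmatrix}.$$

The test runs in stages, with sample sizes and thresholds

$$n_j=2^j\left\lceil C_0\left(\frac\nu\epsilon+\frac p{\epsilon^{3/4}}\right)\right\rceil,\qquad \tau_j=(1+2^{-j/4})\,\tau,\qquad\tau=\kappa_1\epsilon .$$

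Its last stage $J$ is the first $j\ge0$ with $n_j\ge C_0p/\epsilon$.

> **Algorithm 2: Sequential Gain Testing**
>
> **For** $b=L,L-1,\dots,1$:
> 1. Compute the pilot $(\tilde w,M)$ of block $b$.
> 2. **For** $j=0,\dots,J$:
>    - Compute empirical gradients $\bar g_1,\bar g_2$ at $\tilde w$ on two fresh batches of size $n_j$.
>    - If $Z_j=\bar g_1^\top M\bar g_2<\tau_j$, *reject* the block and move on to block $b-1$.
> 3. If no stage rejected, *accept* the block and **output** $\mathrm{Train}(d,\sqrt{\kappa_2\epsilon/A},2t)$.
>
> If every block is rejected, **output** $0$.

The algorithm also stops and outputs $0$ if it would exceed its budget or invert a singular matrix.

**Remark 1.** The pilot is only trained to excess risk about $\sqrt\epsilon$, far above the gain $\epsilon$ that we want to detect. This suffices because $M$ cancels the first-order effect of its error. The pilot then costs $O(T\sqrt\epsilon)$, which is summable over the blocks.

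**Remark 2.** With a fixed threshold, a block whose gain is near the threshold could pass many stages and then fail, wasting a large part of the budget. Decreasing thresholds make late rejections unlikely for every value of the gain.

## 4 Analysis of SGT

An invertible lower-triangular change of features preserves the models, the statistics $Z_j$, and the predictions of Train. By Gram–Schmidt, we may therefore assume in the analysis that $\Sigma_d=I$ for all $d$. Let $\mathcal B=\{w:\|w\|\le A^2\}$. On $\mathcal B$ the risk is $\mu$-strongly convex for a constant $\mu>0$ (Lemma 7).

### 4.1 Estimating the gain

Put $q=\nabla R(\tilde w)^\top M\nabla R(\tilde w)$. Given the pilot, this is the mean of each $Z_j$.

**Lemma 4.** There are constants $\eta_0,\kappa_1,\kappa_2\in(0,1/8]$ such that, with probability at least $1-2e^{-2p}$, the pilot is *good*, meaning that:

- $\tilde w\in\mathcal B$ and $\frac\mu2I\preceq H\preceq2AI$;
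- $0\preceq M\preceq H^{-1}$ and $M$ has rank $m$;
- $\Delta>\epsilon/8$ implies $q>3\tau$;
- $q\ge\tau/2$ implies $\Delta\ge\kappa_2\epsilon$.

**Lemma 5.** Condition on a good pilot. Let $s\ge1$, and let the two batches have size $n\ge d+s+2$. With probability at least $1-e^{-s}$, we have $\|\bar g_1\|,\|\bar g_2\|\le C$ and

$$|\bar g_1^\top M\bar g_2-q|\le C\left(\sqrt{\frac{qs}{n}}+\frac{\sqrt{s(m+s)}}{n}\right).$$

### 4.2 Controlling the cost

Let $W$ be the number of examples used by the test if it rejects at a stage $j\ge1$, and let $W=0$ otherwise.

**Lemma 6.** For a large enough constant $C_0$, the following hold conditionally on a good pilot.

- (a) If $q>3\tau$, the test rejects with probability at most $2e^{-3t}$.
- (b) If $q<\tau/2$, the test accepts with probability at most $e^{-2p}$.
- (c) For every $q$, $\mathbb EW\le17e^{-3t}n_0$.

The bound in (b) is summable over the blocks, and (a) is needed for only one block. So the confidence level of the tests does not depend on the number of blocks. Theorem 1 follows in Appendix A.8.

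In the two standard cases, the budget also bounds the running time.

**Proposition 1.** Count an evaluation of $\ell'$ or $\ell''$ as one operation. The guarantee of Theorem 1 can be attained with $O(TS)$ arithmetic operations in either of the following cases:

- (a) $c_d\ge d^2$ for all $d$;
- (b) $c_d\ge d$ and $A^{-1}I\preceq\Sigma_d\preceq AI$ for all $d$, in the original coordinates.

## 5 The Logarithm Is Necessary in General

We now take $y=\pm1$, the zero-one loss, and unit cost per feature. Split the features into consecutive groups $G_1,G_2,\dots$ with $|G_k|=2^k$. We consider two hierarchies.

**Halfspaces.** The features are independent standard Gaussians, revealed in order. The class $\mathcal F_k$ consists of the homogeneous halfspaces on the first $k$ groups. Put $V_k=2^k$.

**Parities.** Each feature in $G_k$ is an independent uniform word in $\{\pm1\}^k$, and features may be read *in any order*. Let $h_k(x)\in\{\pm1\}^k$ be the coordinatewise product of the words in $G_k$. The class $\mathcal F_k$ consists of all products of an odd number of coordinates of a single $h_l(x)$ with $l\le k$. Put $V_k=k$.

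In both cases $\mathcal F_k$ has VC dimension at most $2V_k$. Let $R_k$ be its smallest risk, and put $\gamma_k=\sqrt{2^kV_k/T}$. Up to a constant, this is the usual error bound for empirical risk minimization over $\mathcal F_k$ with budget $T$.

**Theorem 3.** Consider either hierarchy, and let $T$ exceed an absolute constant. Suppose that an algorithm satisfies (1) with probability at least $1/2$ for every conditional law of the label. It may output any classifier. Then its budget is $\Omega(T\log T)$. A budget $O(T\log T)$ suffices.

Multiplying $\gamma_k$ by a constant only rescales $T$, so the conclusion does not depend on the constant in the penalty.

For parities, empirical risk minimization over $\mathcal F_k$ takes $O(2^k)$ word operations per example. Hence a learner that is told the best class runs in time $O(T)$. Every learner that is not told needs time $\Omega(T\log T)$, even with random access to the data.

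Our results do not determine the optimal budget for nonsmooth convex losses such as the hinge loss.

## A Proofs

### A.1 Proof of Lemma 1

Let $k_i$ be the number of tiers with $2^i\le\max I+t<2^{i+1}$. These tiers are disjoint subsets of $[1,2^{i+1}]$. So $k_i\le2^{i+1}$, and Cauchy–Schwarz gives $\sum\sqrt{|I|}\le\sqrt{k_i2^{i+1}}$ over them. Since $\sqrt{t(|I|+t)}\le t\sqrt{2|I|}$,

$$S\le1+2t\sum_{i\ge0}\sqrt{k_i/2^i}.$$

In (a), $k_i=O(2^{ai})$, so the series converges. In (b), use $k_i\le\min\{2^{i+1},1+\log_2T\}$. In (c), the tiers are singletons and $D\asymp\log T$, so $S-1$ is comparable to the harmonic sum up to $D$.

In (d), $\sigma(I_k)\le\min\{1,\sqrt{t/2^k}\}$, which gives the upper bound. Also $D\ge\lfloor t\rfloor$, and each $k$ with $2^{k+1}\le t$ gives a tier with $\sigma(I_k)\ge1/2$. ∎

### A.2 Proof of Lemma 2

The bounds on $\gamma_d$ follow from the definition, and they give $\epsilon_b\le1$. The exponent in $\epsilon_b$ is an integer that strictly increases with $b$.

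Blocks that are whole tiers contribute at most $S-1$ to $\sum_b\sigma_b$. Any other block is the first or last one with its value of $i=\lfloor\log_2(d+t)\rfloor$. It satisfies $\sigma_b\le\sqrt{t/2^i}$, where $2^i>t/2$. Such blocks contribute at most $2\sqrt2/(1-2^{-1/2})<10$. So $\sum_b\sigma_b\le S+9\le10S$. ∎

### A.3 Preliminary estimates

As in Section 4, we take $\Sigma_d=I$.

**Lemma 7.** Work in $\mathcal W_d$, and let $s\ge1$.

- (a) Everywhere, $0\preceq\nabla^2R\preceq AI$ and $\nabla^2R$ is $C$-Lipschitz in operator norm. On $\mathcal B$, $\nabla^2R\succeq\mu I$ for a constant $\mu>0$.
- (b) Fix $w\in\mathcal B$ and an orthogonal projector $\Pi$ of rank $k$. Let $\bar g$ be the empirical gradient at $w$ on $n\ge k+s$ examples. With probability at least $1-e^{-s}$, $\|\Pi(\bar g-\nabla R(w))\|\le C\sqrt{(k+s)/n}$.
- (c) Fix $w$ and $n\ge d+s$. With probability at least $1-e^{-s}$, the empirical Hessian at $w$ is within $C\sqrt{(d+s)/n}$ of its mean in operator norm. The same holds for the empirical second-moment matrix.

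*Proof.* For a unit vector $v$, we have $v^\top\nabla^2R(w)v=\mathbb E[\ell''(\langle w,x\rangle,y)\langle v,x\rangle^2]\in[0,A]$. Replacing $w$ by $w'$ changes this by at most

$$A\,\mathbb E\big[|\langle w-w',x\rangle|\langle v,x\rangle^2\big]\le C\|w-w'\|.$$

For $w\in\mathcal B$ and a large enough constant $r$,

$$\mathbb E\big[\langle v,x\rangle^2\mathbf 1\{|\langle w,x\rangle|>r\}\big]\le r^{-2}\,\mathbb E\big[\langle v,x\rangle^2\langle w,x\rangle^2\big]\le\tfrac12 .$$

This gives (a) with $\mu=\frac12\inf_{|u|\le r,y}\ell''(u,y)$.

Since $|\ell'(u,y)|\le|\ell'(0,y)|+A|u|$, the variable $\ell'(\langle w,x\rangle,y)\langle v,x\rangle$ has sub-exponential norm $O(1)$ for $w\in\mathcal B$. So do $\ell''(\langle w,x\rangle,y)\langle v,x\rangle^2$ and $\langle v,x\rangle^2$, for every $w$. By Bernstein's inequality, a mean of $n$ copies of such a variable deviates by more than $u$ with probability at most $2\exp(-n\min\{u^2,u\}/C)$ (Vershynin, 2018, Section 2.8).

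The unit sphere of a $k$-dimensional space has a $1/4$-net of size at most $9^k$. The norm of a vector or symmetric matrix is at most twice the largest absolute value of its linear or quadratic form on this net. A union bound proves (b) and (c). ∎

### A.4 Proof of Lemma 3

Let $P$ be the empirical second-moment matrix of $\lceil C(d+s)\rceil$ examples. By Lemma 7(c), $A^{-1}I\preceq P\preceq AI$ with probability at least $1-e^{-s}/2$. This is the only property of $P$ that we use.

Starting at $0$, take $N=\lceil C\log(2/\eta)\rceil$ steps

$$w\leftarrow\mathrm{Proj}\big(w-A^{-2}P^{-1}\bar g\big).$$

Here $\bar g$ is an empirical gradient at $w$ on a fresh batch. The map Proj is the projection in $\|w\|_P=\sqrt{w^\top Pw}$ onto $\{\|w\|_P\le A^{3/2}\}$, which is a rescaling. This set contains $w_d$ and lies in $\mathcal B$.

Let $\varrho=1-\mu/A^3\in(0,1)$. The step that is followed by $i$ further steps uses a batch of size

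$$\big\lceil C_1(d+s+i)(1+\varrho^i/\eta^2)\big\rceil .$$

By Lemma 7(b), its gradient error is at most $C\eta\varrho^{-i/2}/\sqrt{C_1}$, except with probability $e^{-s-i-2}$. These probabilities sum to less than $e^{-s}/2$.

For $w\in\mathcal B$, we have $\nabla R(w)=\bar H(w-w_d)$ with $\mu I\preceq\bar H\preceq AI$. The spectrum of $P^{-1/2}\bar HP^{-1/2}$ lies in $[\mu/A,A^2]$. So an exact step contracts $\|w-w_d\|_P$ by $\varrho$, and the output satisfies

$$\|w-w_d\|_P\le\varrho^NA^{3/2}+\frac{C\eta}{\sqrt{C_1}}\sum_{i\ge0}\varrho^{i/2}\le\frac\eta{\sqrt A}$$

for large enough constants. Hence $\|w-w_d\|\le\eta$, and the risk bound follows from Lemma 7(a). The number of examples is $O((d+s)/\eta^2+N(d+s+N))=O((d+s)/\eta^2)$. ∎

### A.5 Proof of Lemma 4

Take $\eta_0\le\min\{1/8,\mu/2\}$. By Lemmas 3 and 7(c), with probability at least $1-2e^{-2p}$,

$$\|\tilde w-w_{d'}\|\le\eta,\qquad\|H-\nabla^2R(\tilde w)\|\le\eta .$$

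This gives the first property.

Let $E$ be the $d\times d'$ coordinate embedding. Then

$$H^{1/2}MH^{1/2}=I-H^{1/2}E(E^\top HE)^{-1}E^\top H^{1/2}$$

is an orthogonal projector of rank $m$, which gives the second property. Also $MHE=0$.

Let $g_*=\nabla R(w_{d'})$. Its first $d'$ coordinates vanish, so $g_*^\top Mg_*=g_*^\top H^{-1}g_*$. Smoothness, together with strong convexity on the segment from $w_{d'}$ to $w_d$, gives $2\mu\Delta\le\|g_*\|^2\le2A\Delta$. Therefore

$$\frac\mu A\Delta\le g_*^\top Mg_*\le\frac{4A}\mu\Delta .$$

Since the Hessian of $R$ is Lipschitz,

$$\nabla R(\tilde w)=g_*+H(\tilde w-w_{d'})+e,\qquad\|e\|\le C\eta^2 .$$

The middle term is annihilated by $M$, because $\tilde w-w_{d'}\in\mathcal W_{d'}$. With $K=8A/\mu$, we obtain

$$\Delta/K-C\eta_0^4\epsilon\le q\le K\Delta+C\eta_0^4\epsilon,$$

where $C$ does not depend on $\eta_0$. Set $\kappa_1=1/(32K)$ and $\kappa_2=\kappa_1/(4K)$, and decrease $\eta_0$ until $C\eta_0^4\le\kappa_1/4$. If $\Delta>\epsilon/8$, then $q>4\tau-\tau/4>3\tau$. If $q\ge\tau/2$, then $\Delta\ge\tau/(4K)=\kappa_2\epsilon$. ∎

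### A.6 Proof of Lemma 5

Write $g=\nabla R(\tilde w)$ and $\bar g_i=g+\xi_i$. Then $\|g\|\le C$, $\|Mg\|\le C\sqrt q$, and

$$\bar g_1^\top M\bar g_2-q=\langle Mg,\xi_2\rangle+\langle M\bar g_2,\xi_1\rangle .$$

Apply Lemma 7(b) five times with parameter $s+2$.

- With $\Pi=I$, it gives $\|\xi_1\|\le C$ and $\|\xi_2\|\le C$.
- On the range of $M$, it gives $\|M\xi_2\|\le C\sqrt{(m+s)/n}$.
- On the span of $Mg$, it gives $|\langle Mg,\xi_2\rangle|\le C\sqrt{qs/n}$.
- Conditionally on the second batch, on the span of $M\bar g_2$, it gives $|\langle M\bar g_2,\xi_1\rangle|\le C(\|Mg\|+\|M\xi_2\|)\sqrt{s/n}$.

Together these prove the claim. They fail with probability at most $5e^{-s-2}\le e^{-s}$. ∎

### A.7 Proof of Lemma 6

We may imagine that all of $Z_0,\dots,Z_J$ are drawn. Call stage $j$ *accurate* if

$$|Z_j-q|\le2^{-j/4}(q+\tau)/100 .$$

Let $s_j=3t\,2^{j/2}$. For large $C_0$ we have $n_j\ge d+s_j+2$, and

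$$\frac{s_j}{n_j}\le\frac{\sqrt{s_j(m+s_j)}}{n_j}\le\frac{3\cdot2^{j/2}\nu}{n_j}\le\frac{3\cdot2^{-j/2}\epsilon}{C_0}.$$

By Lemma 5 and $2\sqrt{q\tau}\le q+\tau$, stage $j$ is accurate with probability at least $1-e^{-s_j}$ once $C_0$ is large. Since $t\ge4$,

$$\sum_{j\ge0}2^je^{-s_j}\le e^{-3t}\sum_{j\ge0}2^je^{-12(2^{j/2}-1)}\le1.02\,e^{-3t}.\tag{3}$$

(a) If $q>3\tau$, every accurate stage has $Z_j\ge0.99q-0.01\tau>2\tau\ge\tau_j$. Now use (3).

(b) Apply Lemma 5 at stage $J$ with $s=2p$. Since $n_J\ge C_0p/\epsilon$ and $q<\tau/2$, the deviation is at most $C(\sqrt{\tau\epsilon/C_0}+\epsilon/C_0)\le\tau/2$. Then $Z_J<\tau<\tau_J$.

(c) Rejection at stage $j\ge1$ means that $Z_{j-1}\ge\tau_{j-1}$ and $Z_j<\tau_j$. Suppose that both stages are accurate. The calculation in (a) forces $q\le3\tau$, and so

$$Z_{j-1}-Z_j\le0.04\,(2^{1/4}+1)\,2^{-j/4}\tau<(2^{1/4}-1)\,2^{-j/4}\tau=\tau_{j-1}-\tau_j .$$

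This is a contradiction. Thus rejection at stage $j$ has probability at most $2e^{-s_{j-1}}$, and it uses at most $2^{j+2}n_0$ examples. By (3), $\mathbb EW\le16\cdot1.02\,e^{-3t}n_0$. ∎

### A.8 Proof of Theorem 1

Imagine that the pilot and the test are run for every block, with no budget limit. Let $b^*$ be the last block with $\Delta_b>\epsilon_b/8$, or $b^*=0$ if there is none. This index is deterministic. Consider four events.

1. Every pilot is good, and no block with $q<\tau/2$ is accepted. The $d_b$ are distinct positive integers, so by Lemmas 4 and 6(b) this fails with probability at most $3\sum_{d\ge1}e^{-2(d+t)}\le e^{-2t}$.
2. If $b^*\ge1$ and its pilot is good, then it is accepted. By Lemmas 4 and 6(a), this fails with probability at most $2e^{-3t}$.
3. The sum of $c_{d_b}W_b$ over blocks with good pilots is at most $\sum_bc_{d_b}n_{0,b}$. By Lemma 6(c) and Markov's inequality, this fails with probability at most $17e^{-3t}$.
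4. The final call to Train, if any, succeeds. This fails with probability at most $e^{-2t}$.

The total failure probability is at most $2e^{-2t}+19e^{-3t}\le e^{-t}$. Suppose that all four events hold.

**Cost.** By Lemma 2, an example for block $b$ costs at most $4T\epsilon_b/(d_b+t)$. So the pilot and stage $0$ of that block cost $O(T(\sigma_b+\epsilon_b^{1/4}))$. Again by Lemma 2, these costs sum to $O(TS)$. By event 3, all tests that reject at a later stage also cost $O(TS)$ in total.

The actual run has at most one accepting test and one final training. Both use $O(p/\epsilon)$ examples, so they cost $O(T)$. Hence the budget $CTS$ is not exceeded.

**Risk.** Let $\hat b$ be the block at which the algorithm accepts, or $\hat b=0$ if there is none. Then $\hat b\ge b^*$, so $\Delta_b\le\epsilon_b/8$ for all $b>\hat b$. If $\hat b\ge1$, then $\Delta_{\hat b}\ge\kappa_2\epsilon_{\hat b}$ by event 1 and Lemma 4. Therefore

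$$R(\hat w)\le R_{d_{\hat b}}+\kappa_2\epsilon_{\hat b}\le R_{d_{\hat b-1}}.$$

This proves (2) for every $d$ in a block before $\hat b$. It also shows that $R(\hat w)\le R(0)\le1$, which holds trivially if $\hat b=0$. This proves (2) for $d>D$, where $\gamma_d>1$.

Finally, if $d$ lies in a block $b\ge\hat b$, then

$$R(\hat w)\le R_{d_b}+\frac18\sum_{a\le b}\epsilon_a\le R_d+\frac{\epsilon_b}4\le R_d+\gamma_d .\qquad∎$$

### A.9 Proof of Proposition 1

Finding the blocks takes $O(T)$ operations, since $D\le T$.

(a) Processing an example with $d$ features takes $O(d^2)$ operations. So does applying $M$ or $P^{-1}$, which happens once per batch. Each inversion takes $O(d^3)$ operations and follows at least $d$ such examples.

(b) Use $P=I$ in Train, in the original coordinates. It has the property required in Appendix A.4, and Train then takes $O(d)$ operations per example.

Instead of forming $H$, store its $O(p/\sqrt\epsilon)$ examples. A product with $H$ or $H'$ takes $O(dp/\sqrt\epsilon)$ operations. For a good pilot, both matrices have spectrum in $[\mu/(2A),2A^2]$ in the original coordinates. Gradient descent on the two linear systems therefore converges at a constant linear rate.

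On the event of Lemma 5, $O(j+\log(2/\epsilon))$ iterations compute $Z_j$ to within $2^{-j}\tau/200$. This takes $O(dn_j)$ operations, because $n_j\ge2^jp\,\epsilon^{-3/4}$. Enlarge $C_0$ so that the statistical error uses only half of each tolerance in Appendix A.7. The numerical error fits in the other half, so Lemma 6 and Theorem 1 still hold. ∎

## B Proofs of Tightness

### B.1 Proof of Theorem 2

**The distributions.** Under $P_\theta$, the label $y$ is uniform on $\{\pm1\}$ and $x=y(\theta+z)$. Here $\theta$ is finitely supported, and $z$ is an independent sequence of standard Gaussians. Both losses have the form $\phi(yu)$, with $\beta=-\phi'(0)\in(0,2]$. Thus $R(w)=\mathbb E\,\phi(\langle w,\theta\rangle+\|w\|U)$ with $U\sim N(0,1)$.

Let $\lambda=\frac1{16}\min_{|u|\le1}\phi''(u)$. Taylor's theorem and convexity give

$$\phi(u)\ge\phi(0)-\beta u+8\lambda\min\{u^2,|u|\}.$$

Also $|\langle w,\theta\rangle+\|w\|U|\ge\|w\|$ with probability at least $\mathbb P(U\ge1)>1/8$. Hence

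$$R(w)\ge R(0)-\beta\langle w,\theta\rangle+\lambda\min\{\|w\|^2,\|w\|\}.\tag{4}$$

Suppose that $r=\|\theta\|^2\le r_0=\min\{1,\lambda^2/(4\beta^2)\}$. By (4), $R(w)>R(0)$ whenever $\|w\|\ge1$. Since $\|w\|_\Sigma^2=\|w\|^2+\langle w,\theta\rangle^2$, every $w_d$ exists and has $\|w_d\|_\Sigma\le\sqrt2$. The two sub-Gaussian bounds hold with constant $3$, so Assumption 2 is satisfied.

Let $v=\hat w/\|\hat w\|$, with $v=0$ if $\hat w=0$. Maximizing over $\|\hat w\|$ in (4) gives

$$R(0)-R(\hat w)\le\beta^2\langle v,\theta\rangle_+^2/(4\lambda).$$

On the other hand, $R(a\theta)\le R(0)-\beta ar+Aa^2r$ for every $a$. So if $\theta\in\mathcal W_d$, then $R(0)-R_d\ge\beta^2r/(4A)$.

Take $r=8A\gamma_d/\beta^2$, which is allowed when $\gamma_d\le\gamma_*=\beta^2r_0/(8A)$. Then (2) implies $R(0)-R(\hat w)\ge\gamma_d$, and therefore

$$\langle v,\theta\rangle_+^2\ge\kappa r,\qquad\kappa=\lambda/(2A).\tag{5}$$

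**One interval.** Let $I$ be an interval with $m=|I|$, $d=\max I$ and $\gamma_d\le\gamma_*$. Let $N_I$ count the examples in which some feature of $I$ is revealed. We claim that every competitive algorithm satisfies, under $P_0$,

$$\mathbb E_0N_I\gtrsim\sqrt{t(m+t)}/\gamma_d.\tag{6}$$

Put $n=\lfloor4\mathbb E_0N_I\rfloor$, so that $P_0(N_I\le n)\ge3/4$. Let $\theta=\sqrt{r/m}\,\zeta$, with $\zeta$ uniform on $\{\pm1\}^I$ and zero elsewhere.

Given $\theta$, the vector $(yx_i)_{i\in I}$ is independent of the rest of its example. We may therefore take it from an i.i.d. tape at the moment the algorithm first enters $I$ in that example. Let $\omega$ consist of the first $n$ tape entries and all randomness outside the tape. Let $Q$ be the joint law of $(\theta,\omega)$.

Let $\mathcal E$ be the event that $N_I\le n$ and (5) fails. It is determined by $(\theta,\omega)$, and $Q(\mathcal E)\le e^{-t}$. Any law $P$ with $P(\mathcal E)\ge1/4$ then satisfies, by data processing,

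$$\mathrm{KL}(P\|Q)\ge t/4-\log2\ge t/14.\tag{7}$$

We use two such laws. In both, $\omega$ has its distribution under $P_0$.

*First law.* Draw $\zeta$ uniformly and independently of $\omega$. By symmetry, (5) has probability at most $1/2$, so (7) applies. The divergence equals $nr/2$. Hence $nr\ge t/7$, and in particular $n\ge1$.

*Second law.* Draw $\zeta$ from its posterior under $Q$ given $\omega$. Put $a^2=nr/m$, and let $U_i$ be $n^{-1/2}$ times the sum of coordinate $i$ over the $n$ tape entries. The $U_i$ are independent standard Gaussians. Given $\omega$, the $\zeta_i$ are independent with means $\tanh(aU_i)$. Thus

$$\mathbb E\langle v,\theta\rangle^2\le\frac rm\,\mathbb E\Big[1+a^2\sum_{i\in I}U_i^2\Big]=r\Big(\frac1m+a^2\Big).$$

If $m\ge4/\kappa$ and $a^2\le\kappa/4$, then (5) has probability at most $1/2$ by Markov's inequality, so (7) applies again. Using $\log\cosh u\ge u^2/2-u^4/12$,

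$$\frac t{14}\le\mathrm{KL}(P\|Q)=m\,\mathbb E\Big[\frac{a^2}2-\log\cosh(aU)\Big]\le\frac{ma^4}4=\frac{(nr)^2}{4m}.$$

So $nr\gtrsim\sqrt{mt}$ in this case. If instead $m<4/\kappa$ or $nr>\kappa m/4$, the same bound follows from $nr\ge t/7$. Together with $nr\ge t/7$, this proves (6).

**Summing over tiers.** An example with $j$ revealed features counts towards $N_{I_k}$ only if $2^k\le c_j$. These powers of two sum to less than $2c_j$. So an algorithm with budget $B$ has $\sum_k2^kN_{I_k}\le2B$. Since $c_{\max I_k}<2^{k+1}$, (6) gives

$$B\gtrsim T\sum_{\text{tiers }I:\ \gamma_{\max I}\le\gamma_*}\sigma(I).$$

For tiers $I_k$ and $I_{k'}$ with $k<k'$, we have $\gamma_{\max I_{k'}}\ge2^{k'-k-1}\gamma_{\max I_k}$. So the sum omits at most $2+\log_2(1/\gamma_*)$ tiers, each with $\sigma\le1$.

Finally, $T\ge Ct$ ensures $\gamma_1\le\gamma_*$, and (6) with $I=\{1\}$ gives $B\gtrsim T$. Combining the two bounds gives $B\gtrsim TS$. ∎

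### B.2 Proof of Theorem 3

All constants in this proof are absolute.

**Upper bound.** This is Algorithm 1. For each $k\le\log_2T$, minimize the empirical risk over $\mathcal F_k$ on $\lceil CT/2^k\rceil$ examples. The total cost is $O(T\log T)$.

On $n$ examples, a class of VC dimension $V$ has uniform deviation at most $C\sqrt{(V+s)/n}$ with probability at least $1-e^{-s}$ (Vershynin, 2018, Section 8.3, with the bounded differences inequality). Take $s=k+2\le3V_k$. With probability at least $3/4$, the deviation is at most $\gamma_k/2$ for every $k\le\log_2T$. Minimizing the empirical risk plus $\gamma_k/2$ over $k$ then gives (1), since the remaining classes have $\gamma_k>1$.

**Choosing a neglected level.** Let $\bar k=\lfloor\frac14\log_2T\rfloor$. Suppose that the budget satisfies $B\le10^{-6}\,\bar kT$. Under the null law $P_0$, the label is uniform and independent of $x$.

For halfspaces, let $N_k$ count the examples in which some feature of $G_k$ is revealed. Each such example has all of $G_{k-1}$ revealed. For parities, let $N_k$ count the examples in which all of $G_k$ is read. In both cases $\sum_{k\ge2}2^{k-1}N_k\le B$. So some $k\in(\bar k/2,\bar k]$ has $\mathbb E_0N_k\le4B/(\bar k2^k)$.

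Fix this $k$, and put

$$n=\lfloor4\mathbb E_0N_k\rfloor,\qquad\epsilon=8\gamma_k\le8T^{-1/4}\le1,\qquad u=V_k/4 .$$

Then $P_0(N_k\le n)\ge3/4$ and $n\epsilon^2\le4096\,Bu/(\bar kT)\le u/100$.

**The alternatives.** Let $P_v$ have density $1+\epsilon y\,g_v(x)$ with respect to $P_0$, where $v$ is random and $g_v$ takes values $\pm1$. Inner products of functions are taken in $L^2$ of the law of $x$, which is the same under $P_v$ and $P_0$.

For halfspaces, let $v$ be uniform on $\{\pm2^{-k/2}\}^{G_k}$, and let $g_v(x)=g(\langle v,x\rangle)$. Here $g(z)=\operatorname{sign}z$ if $|z|\le\sqrt{2\log2}$, and $g(z)=-\operatorname{sign}z$ otherwise. For a standard Gaussian $U$,

$$\mathbb Eg(U)=\mathbb E[Ug(U)]=0,\qquad\mathbb E[g(U)\operatorname{sign}U]>\tfrac12 .$$

The Hermite expansion of $g$ thus has no terms of degree below two, which gives $|\langle g_v,g_{v'}\rangle|\le\langle v,v'\rangle^2$. For independent $v,v'$, the variable $X=2^{k/2}\langle v,v'\rangle$ is a normalized sum of independent signs, so $\mathbb Ee^{X^2/4}\le\sqrt2$.

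For parities, let $g_v$ be uniform among the $2^{k-1}$ odd parities of $h_k(x)$. These functions are orthonormal and have mean zero, and $1+(e^{k/4}-1)/2^{k-1}\le2$.

So in both cases, for independent $v$ and $v'$,

$$\mathbb E\exp\big(u\,|\langle g_v,g_{v'}\rangle|\big)\le2.\tag{8}$$

Under $P_v$, a classifier $f$ has risk $\frac12-\frac\epsilon2\langle f,g_v\rangle$. Some $f\in\mathcal F_k$ has $\langle f,g_v\rangle\ge1/2$. Therefore (1) requires $\langle\hat f,g_v\rangle\ge1/4$.

**Reduction to $n$ draws.** For halfspaces, take $y\,x_{G_k}$ from an i.i.d. tape when the algorithm first enters $G_k$ in an example. For parities, answer reads in $G_k$ with uniform words until only one word is unread. When that word is read, take $y\,h_k(x)$ from the tape and set the word accordingly.

Both simulations are exact. Since $g_v$ is an odd function of $x_{G_k}$ or of $h_k(x)$, respectively, a tape entry has density $1+\epsilon g_v$ with respect to its null law. The law of all other randomness does not depend on $v$.

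The event $\{N_k\le n\}$, and the output on this event, use only the first $n$ tape entries. Their likelihood ratio $\Lambda_v$ satisfies

$$\mathbb E_0[\Lambda_v\Lambda_{v'}]=(1+\epsilon^2\langle g_v,g_{v'}\rangle)^n .$$

**The algorithm does not notice the signal.** Let $Q$ be the joint law of $v$ and a run under $P_v$. By $n\epsilon^2\le u/100$, Jensen's inequality and (8),

$$\mathbb E_0(\mathbb E_v\Lambda_v)^2\le2^{1/100}.$$

So the law of the first $n$ tape entries under $Q$ is within total variation $\frac12\sqrt{2^{1/100}-1}<0.05$ of the null law. Hence $Q(N_k\le n)\ge0.7$.

**Without noticing it, the algorithm fails.** Fix a classifier $f$, and let $\pi$ be the probability of the set $\Gamma=\{v:\langle f,g_v\rangle\ge1/4\}$. If $\pi>0$, then Cauchy–Schwarz, Jensen's inequality and (8) give

$$\frac1{16}\le\big\|\mathbb E[g_v\mid v\in\Gamma]\big\|^2\le\mathbb E\big[\,|\langle g_v,g_{v'}\rangle|\ \big|\ v,v'\in\Gamma\big]\le\frac1u\log\frac2{\pi^2}.$$

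Thus $\pi\le\sqrt2\,e^{-u/32}$. Under $P_0$ the output is independent of $v$, and $\mathbb E_0\Lambda_v^2\le e^{u/100}$. By Cauchy–Schwarz,

$$Q\big(N_k\le n,\ \langle\hat f,g_v\rangle\ge1/4\big)\le\big(\sqrt2\,e^{-u/32}\,e^{u/100}\big)^{1/2}.$$

Since $u\ge\bar k/8$, the right-hand side is below $0.1$ for large $T$. So (1) fails with $Q$-probability at least $0.6$, and hence with probability at least $0.6$ under some $P_v$. This contradicts the hypothesis, so $B>10^{-6}\,\bar kT=\Omega(T\log T)$. ∎
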